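# Diffusion Sampling with Polynomially Many Exact Score Evaluations Needs Nearly √d Parallel Rounds in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order diffusion samplers evaluate the score at many interpolation nodes, and Jacobi-type refinement lets them do so simultaneously. We determine, up to logarithmic factors, how few sequential rounds any sampler with polynomially many exact evaluations can achieve in the worst case. Let $m\ge d$ and $1\le R\le c\sqrt d/(\log m)^{3/2}$. We construct a random distribution on $\{\pm1\}^d$ for which every randomized algorithm making $m$ oracle calls in $R$ rounds has expected total variation error $1-O(1/m)$. The conclusion survives Gaussian smoothing with standard deviation up to $1/2$. The oracle returns the exact expectation of any product function, so polynomially many calls provide exact scores, log-densities and derivatives of any fixed order. For smoothed targets, a known sequential sampler matches the bound up to logarithmic factors. The same theorem raises the round lower bound for sampling with polynomially many exact counting queries from $\widetilde\Omega(d^{1/3})$ to the optimal $\widetilde\Omega(\sqrt d)$.

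**Keywords:** diffusion models, parallel sampling, exact scores, lower bounds

## 1 Introduction

### 1.1 Diffusion models

A diffusion model turns Gaussian noise into a sample by integrating a differential equation driven by the score of the noised data distribution [1, 2]. Each score evaluation is a pass through a large network. A sampler therefore has two costs: the number of evaluations, and the number of rounds in which they must be made.

Higher-order solvers can trade one cost against the other. Li et al. [3] interpolate the drift at several nodes and refine the node values by Jacobi sweeps, in which all nodes can be evaluated at once. Wei and Huang [4] use Chebyshev–Lobatto nodes and sequential Gauss–Seidel sweeps. With exact scores and fixed accuracy they need $d^{1+o(1)}$ evaluations. They ask for a unified theory of how nodes and refinement schemes affect performance. This paper identifies a worst-case limit that no such design can pass with polynomially many evaluations.

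### 1.2 Parallel refinement and the exact-score gap

For early-stopped targets with bounded second moment, $\widetilde O(\sqrt d)$ sufficiently accurate score evaluations are now known to suffice [5]; see also [6]. Xun and Price [7] proved a matching lower bound for polynomially accurate scores. Their argument leaves two possible ways to go faster.

The first is parallelism. Their instance hides one noise level, and all levels can be tried in a single round. Kou and Wang [8] obtained a lower bound of $\widetilde\Omega(d^{1/3})$ rounds for smoothed targets, again with inexact scores.

The second is precision. The lower bounds of [5–8] use the permitted score error to conceal the target. An exact score is real-analytic, and linear combinations of its values can expose arbitrarily faint components. Exact oracles can be unexpectedly strong: well-conditioned log-concave laws can be sampled with $d^{o(1)}$ exact first-order queries [9].

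**Table 1.** Bounds at constant total variation error. The round bounds allow polynomially many queries.

| Reference | Oracle | Resource | Bound |
|---|---|---|---|
| [4] | exact scores | evaluations | at most $d^{1+o(1)}$ |
| [5, 6] | accurate scores | evaluations | $\widetilde O(\sqrt d)$ |
| [7] | inexact scores | evaluations | $\widetilde\Omega(\sqrt d)$ |
| [8] | inexact scores | rounds | $\widetilde\Omega(d^{1/3})$ |
| [10] | exact subcube counts | rounds | $\widetilde\Omega(d^{1/3})$ |
| this work | exact scores, densities and counts | rounds | $\widetilde\Omega(\sqrt d)$ |

### 1.3 Main contributions

We show that parallelism and precision together do not improve the exponent. With polynomially many exact evaluations, some smoothed distributions on the cube require $\Omega(\sqrt d/\log^{3/2}d)$ rounds. The construction has three ingredients.

1. **A clique to be found.** A typical sample contains about $\sqrt{d/\log d}$ codewords that form a clique in a sparse random graph.
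2. **Weights at many scales.** Codeword weights are spread log-uniformly. A query is therefore unlikely to bring many unknown codewords to the threshold of visibility at once.
3. **Decoys.** Rare components with Gaussian-perturbed weights add noise to every linear combination of the answers. They are part of the target, so the oracle remains exact.

We simulate the exact oracle by one that reveals polynomially many cliques per round. The largest revealed clique then grows by only $O(\log d)$ members per round.

### 1.4 Other related work

Parallel Picard iteration for diffusion models was developed in [11]. For counting oracles, Anari, Gao and Rubinstein [10] placed the round complexity between $\widetilde\Omega(d^{1/3})$ and $\widetilde O(d^{2/3})$. Anari et al. [12] improved the upper bound to $\widetilde O(\sqrt d)$ expected rounds. Kou and Wang [8] also prove a linear round bound with inexact scores for unsmoothed, exponentially anisotropic boxes.

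Several of our ingredients have precedents. Random codebooks are used in [7], and mixtures of codebooks of many sizes in [5, 6]. Round-by-round exposure goes back to [13], and clique search with limited adaptivity is studied in [14]. Oracles that are linear in a hidden Gaussian vector appear in [15]. Our simulator adapts iterative row sampling [16], and our moment estimate is in the spirit of Kim–Vu polynomial concentration [17].

### 1.5 Notations

The letters $c,C$ and the notation $O(\cdot)$ refer to absolute constants. Tildes hide logarithmic factors, and $\log$ is the natural logarithm. We write $\langle\Phi,\mu\rangle=\int\Phi\,d\mu$ and use $|\cdot|$ for the Euclidean norm.

### 1.6 Organization

Section 2 defines the oracle and Section 3 the hard targets. Section 4 states the results, Section 5 proves them, and Section 6 discusses what remains open. The appendices contain the auxiliary lemmas and the deferred proofs.

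## 2 Preliminaries

**Forward process.** For $X_0\sim p_{\rm data}$ and an independent standard Gaussian vector $X'$, let $\bar X_\tau=\sqrt{1-\tau}\,X_0+\sqrt\tau\,X'$. The exact score is $s_\tau^\star=\nabla\log p_{\bar X_\tau}$. Our targets are
$$p_{\rm data}=\mu^\gamma:=\mu*\mathcal N(0,\gamma^2I_d),\qquad \mu\text{ a probability measure on }\{\pm1\}^d .$$

**Product queries.** A product function has the form $\Phi(y)=\prod_{l=1}^d\Phi_l(y_l)$, with arbitrary real factors. A product query returns the exact real number $\langle\Phi,\mu\rangle$.

Let $v=(1-\tau)\gamma^2+\tau>0$, and let $\varphi_v$ be the density of $\mathcal N(0,v)$. Then
$$\partial_x^\alpha p_{\bar X_\tau}(x)=\langle\Phi,\mu\rangle\qquad\text{for}\qquad \Phi_l(y_l)=\varphi_v^{(\alpha_l)}\big(x_l-\sqrt{1-\tau}\,y_l\big).\tag{1}$$
Hence $(d+1)^k$ simultaneous product queries determine $\log p_{\bar X_\tau}(x)$ and all its $x$-derivatives up to order $k$.

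## 3 Random Cliques with Decoys

Fix integers $m\ge d$ and set
$$\rho=m^{-160},\quad\theta=m^{-150},\quad\delta=m^{-3},\quad\eta=m^{-2},\quad\beta=10^{-4},\quad k_0=\lceil25\log_2m\rceil .$$
Divide the coordinates into $B$ blocks of length $n=4\lceil175B\log(1/\rho)/\beta\rceil$, where $B$ is the largest integer with $Bn\le d$. Thus $B\asymp\sqrt{d/\log m}$. Leftover coordinates are independent uniform signs. They can be integrated out of every query, so we assume $d=Bn$.

A *partial word* $z$ assigns signs to all coordinates of some set of blocks. Let $\nu_z$ be the uniform law on the points that extend $z$. For $K\subseteq[B]$, including $K=\emptyset$, put
$$\lambda_K=(|K|+1)^{-2}\binom{B}{|K|}^{-1},\qquad\text{so that}\quad\sum_K\lambda_K<2 .$$

**Items.** An item $u$ has a support $K_u\subseteq[B]$, a partial word $x_u$ on that support, a weight $w_u$ and a presence probability $\pi_u$. There are $2^{3d}$ identical copies of each type below. The *mass* of a type is the sum of $\pi_uw_u$ over its copies, and this determines $\pi_u\le1$.

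- A *codeword* type has a single block as its support, any word on it, and weight $2^{-i}$ with $n/4<i\le n/2$. Its mass is $(4/n)2^{-n}$.
- A *decoy* type has a color $\chi\in[B]$, any support $K$, any word on it, and weight $2^{-i}$ with $1\le i\le3d$. Its mass is $\delta\lambda_K2^{-n|K|}/(3dB)$.

The codewords of each block have total mass one. There are at most $2^{5d}$ items. For a set $S$ of items, write $\bar w_S=\prod_{u\in S}\pi_uw_u$.

**The random graph.** Let $G$ consist of independent variables $I_u\sim{\rm Ber}(\pi_u)$ for all items and $E_{uv}\sim{\rm Ber}(\rho)$ for all pairs of items.

A *configuration* $\omega$ is a set of items with disjoint supports whose decoys have distinct colors. It has at most $2B$ members. It defines a partial word $x_\omega$, and we write $\nu_\omega=\nu_{x_\omega}$. It is *present* if $I_u=1$ and $E_{uv}=1$ for all its members and pairs. Its weight is
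$$W(\omega)=\rho^{-\binom{|\omega|}2}\prod_{u\in\omega}w_u .$$

**The target.** Take standard Gaussians $\xi_u$, independent of each other and of $G$, and define
$$\mathsf M=\sum_{\omega\text{ present}}W(\omega)\Big(1+\eta\sum_{u\in\omega}\xi_u\Big)\nu_\omega .$$
If $\max_u|\xi_u|\le m$, every bracket lies in $[1/2,3/2]$, and $\mu$ is the normalization of $\mathsf M$. Otherwise, which has probability $O(1/m)$, let $\mu$ be uniform.

Put $Z(\Phi)=\sum_{\omega\text{ present}}W(\omega)\langle\Phi,\nu_\omega\rangle$, and let $Z_u(\Phi)$ be the part of this sum with $u\in\omega$. Then
$$\langle\Phi,\mathsf M\rangle=Z(\Phi)+\eta\sum_u\xi_uZ_u(\Phi).\tag{2}$$
Given $G$, this is Gaussian with standard deviation $\eta\sigma(\Phi)$, where $\sigma(\Phi)^2=\sum_uZ_u(\Phi)^2$.

## 4 Main Results

### 4.1 Assumptions

**Assumption 1 (Sampler).** The sampler accesses $\mu$ only through product queries. On every run it makes at most $m$ queries in at most $R$ batches, called rounds. Each batch may depend on all earlier answers. Private randomness and measurable computation with real numbers are unrestricted.

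### 4.2 Lower bounds

**Theorem 1.** There are absolute constants $c,C>0$ such that the following holds whenever
$$m\ge d\ge2,\qquad1\le R\le c\,\frac{\sqrt d}{(\log m)^{3/2}} .$$
There is a random probability measure $\mu$ on $\{\pm1\}^d$, whose law depends only on $d$ and $m$, such that every sampler satisfying Assumption 1 and every $\gamma\in[0,1/2]$ obey
$$\mathbb E_\mu\,{\rm TV}\big(\widehat p_\mu,\mu^\gamma\big)\ge1-C/m .$$
Here $\widehat p_\mu$ is the output law of the sampler on $\mu$.

**Corollary 1.** Fix $\gamma\in(0,1/2]$ and integers $k,A\ge1$. Allow at most $d^A$ evaluations, each returning $\log p_{\bar X_\tau}(x)$ and its $x$-derivatives up to order $k$ exactly, at any chosen $(x,\tau)$. For large $d$, the least number of rounds needed to reach total variation error $1/2$ on every target $\mu^\gamma$ is
$$\Omega_{k,A}\big(\sqrt d/\log^{3/2}d\big)\qquad\text{and}\qquad\widetilde O(\sqrt d).$$

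*Proof.* For the lower bound, use (1) and Theorem 1 with $m=d^A(d+1)^k$. For the upper bound, apply [5, Theorem 1.1] with zero score error. For any $\mu$ with second moment at most $d$, it samples $\mu^\gamma$ to error $\varepsilon$ using $\sqrt d\,{\rm polylog}(d/(\gamma\varepsilon))$ score queries. ∎

**Remark 1.**

1. **Nodes and sweeps.** The bound applies to every choice of nodes, interpolation order, step sizes and refinement scheme within the query budget. For example, a method with $T$ steps, $N$ Jacobi sweeps per step and polynomially many nodes needs $TN=\widetilde\Omega(\sqrt d)$ in the worst case. The hard targets satisfy the second-moment assumption of [4].
2. **Counting oracles.** A subcube probability is a product query, and a conditional marginal is a ratio of two. With $\gamma=0$, Theorem 1 shows that polynomially many exact counting queries require $\widetilde\Omega(\sqrt d)$ rounds. This matches [12] and closes the gap left in [10], up to logarithmic factors.
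3. **Larger budgets.** For fixed $\epsilon\in(0,1/2)$ and large $d$, reaching error $1/2$ on all these targets in $d^{1/2-\epsilon}$ rounds takes $\exp(\Omega(d^{2\epsilon/3}))$ product queries.

## 5 Proof of the main result

We give the sampler the unnormalized answers (2). After replacing $m$ by $m+1$, we may assume that its first query is the constant function, so it can normalize the answers itself.

Choose $c$ so that $Rk_0<B/4$. Then $B>100\log_2m$, $R\le B\le\sqrt m$ and $d\ge100n$. By decreasing $c$ we may also assume that $m$ exceeds any given absolute constant.

### 5.1 Main steps for proving Theorem 1

**Step 1: splitting a configuration into a core and a light part.**

A *state* consists of a list of at most $m$ product functions, including the constant function, and a set $\mathcal K$ of at most $m^{50}$ items, called *known*. Let $V$ be the span of the functions. A codeword that is not known is *free*. The letters $S$ and $A$ below denote sets of free codewords from distinct blocks. Sums over such sets always avoid blocks that are already assigned.

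Let $V_a$ be the span of the block-$a$ factors of the listed functions. Choose an Auerbach basis $(e_l)$ of $V_a$ for the uniform $L^1$ norm (Lemma 7), and put $\Lambda_a=\sum_l|e_l|$. Then
$$|f(x)|\le\Lambda_a(x)\,\mathbb E|f|\quad(f\in V_a),\qquad\Lambda_a\ge1,\qquad\mathbb E\Lambda_a\le m.\tag{3}$$
The *level* of a codeword $u$ in block $a$ is $g_u=w_u\Lambda_a(x_u)$. Thus $\sum_u\pi_ug_u\le Bm\le m^2$.

For an integer $j\ge0$ define
$$\Gamma_j(S)=\rho^{-j|S|-\binom{|S|}2}\prod_{u\in S}\frac{g_u}\theta .$$
This is nondecreasing in $j$, and for disjoint sets
$$\Gamma_j(S\cup S')=\Gamma_j(S)\,\Gamma_{j+|S|}(S').\tag{4}$$
Call $S$ *$j$-light* if $\Gamma_j(S')<1$ for every nonempty $S'\subseteq S$. Call $A$ *$j$-heavy* if $\Gamma_j(A')\le\Gamma_j(A)$ for every $A'\subseteq A$. By (4), the latter means that $\Gamma_{j+|A\setminus S|}(S)\ge1$ for all $S\subseteq A$.

**Lemma 1.**

(a) Every set splits uniquely into a $j$-heavy set $A$ and a $(j+|A|)$-light set.

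(b) If $S'$ is $(j+|S|)$-light and disjoint from $S$, then $S\cup S'$ is $j$-light if and only if $S$ is.

(c) If $A$ is $j$-heavy, then it is $(j+1)$-heavy, every $S\subseteq A$ is $(j+|A\setminus S|)$-heavy, and its members satisfy $g_u\ge\theta\rho^{j+|A|-1}$. Members of a $j$-light set satisfy $g_u<\theta\rho^j$.

*Proof.* See Appendix B.1.

A configuration $H$ is a *$t$-core* if its set $A$ of free members is $(|H\setminus A|+t)$-heavy. A *core* is a $0$-core. By Lemma 1(a), every configuration is uniquely the union of a core $H$ and an $|H|$-light set. The core contains all its decoys and known items.

For a configuration $H$, define the mean-one variable
$$F_H(S)=\prod_{u\in S}\frac{I_u}{\pi_u}\prod_{u\in S,\,v\in H}\frac{E_{uv}}\rho\prod_{\{u,v\}\subseteq S}\frac{E_{uv}}\rho .$$
For $\Phi\in V$, which we usually suppress from the notation, put
$$Y_H=\sum_{S\ |H|\text{-light}}\bar w_SF_H(S)\langle\Phi,\nu_{H\cup S}\rangle .$$
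Let $Y_{H,u}$ be the part of this sum with $u\in S$. Then $Z=\sum_HW(H)Y_H$, summed over present cores. Next define
$$U_j(z)=\sum_{S\ j\text{-light}}\bar w_S\langle\Phi,\nu_{z\cup x_S}\rangle,\qquad N_j(z)=\sum_K\lambda_K\,\mathbb E_y\big|U_j(z\cup y)\big| .$$
Here $K$ ranges over sets of blocks not assigned by $z$, and $y$ is a uniform word on $K$. We have $\mathbb EY_H=U_{|H|}(x_H)$. The seminorm $N_j(z)$ measures the average response to one more decoy, and it dominates $|U_j(z)|$ because $\lambda_\emptyset=1$. Finally, set
$$\psi_H=W(H)U_{|H|}(x_H),\qquad N_H=W(H)N_{|H|}(x_H),\qquad\mathcal N=\sum_{H\text{ present core}}N_H .$$

For a decoy $P$, let $\mathbb E_P$ denote expectation over the edges at $P$ alone. Call $G$ *regular* for the state if the following hold for all $\Phi\in V$ and all configurations $H$, with $j=|H|$.

- **(R1)** $\big((Y_H-U_j(x_H))^2+\sum_uY_{H,u}^2\big)^{1/2}\le m^{-17}N_j(x_H)$. The same bound holds for $\mathbb E_P|Y_H-U_j(x_H)|$, for every decoy $P\in H$.
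- **(R2)** For $1\le t\le B+1$, we have $\sum_A\bar w_AF_H(A)N_{j+|A|}(x_{H\cup A})\le13\beta e^tN_j(x_H)$. The sum runs over nonempty sets that are both $j$-light and $(j+t)$-heavy.
- **(R3)** For $a\ge1$, at most $m^{153a}$ of the $j$-heavy sets $A$ of size $a$ have $F_H(A)\ne0$.

**Lemma 2.** For each fixed state, $G$ is regular with probability at least $1-\exp(-m^{52})$.

*Proof.* See Appendix B.2.

Let $\mathbf Z=(Z,(Z_u)_u)$, with $Z$ in coordinate $0$. Let $\mathbf 1_H$ be the indicator vector of $H\cup\{0\}$. Summing (R1) over present cores gives
$$\Big|\mathbf Z-\sum_{H\text{ present core}}\psi_H\mathbf 1_H\Big|\le\sqrt{2B+1}\,m^{-17}\mathcal N\le m^{-16}\mathcal N .\tag{5}$$

**Step 2: a simulated oracle.**

The simulated experiment starts with $\mathcal K=\emptyset$. In each round, the state consists of $\mathcal K$ and all queries so far, including the new batch. The batch is answered as follows.

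> **Algorithm 1 (one simulated round).**
>
> 1. Set $\|\Phi\|=2^d\|\Phi\|_\infty$ on $V$.
> 2. Run $3d+1$ phases. In each phase:
>    - Take an Auerbach basis $(e_l)$ for $\|\cdot\|$ and put $\kappa(H)=m^{32}\sum_lN_H(e_l)$.
>    - For one unit of time, *draw* each present core $H$ at the events of an independent Poisson process of rate $\kappa(H)$. Abort at the $m^{47}$-th draw of the phase.
>    - Form $\widehat{\mathbf Z}=\sum_{\text{draws}}\psi_H\mathbf 1_H/\kappa(H)$. Let $\widehat Z$ be its coordinate $0$ and $\widehat\sigma$ the Euclidean norm of the other coordinates.
>    - Replace $\|\cdot\|$ by $\widehat\sigma+\frac14\|\cdot\|$.
> 3. Using the last phase, sample a Gaussian linear form on $V$ with mean $\widehat Z$ and standard deviation $\eta\widehat\sigma$, conditioned to agree with all earlier answers. Answer the batch with it. Abort if $\widehat\sigma$ is degenerate.
> 4. Add the members of all drawn cores to $\mathcal K$.

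The whole experiment has at most $m^2$ phases, $m^{49}$ draws and $m^{50}$ known items. The *seed* is the private randomness of the sampler together with that used in line 3. The *record* consists of the seed, the cores drawn so far and their drawing times. A variable $I_u$ or $E_{uv}$ is *exposed* if $u$, or the pair $\{u,v\}$, lies in a core drawn so far.

**Lemma 3.**

(a) Consider the start of a round, the moment just after a draw, or the end of the experiment. Let $\mathcal S$ be a set of unexposed variables. Condition on the record and on any variables outside $\mathcal S$. Then the probability that all variables in $\mathcal S$ equal one is at most its prior value.

(b) With probability $1-O(1/m)$, $G$ is regular for every state that occurs. Moreover, at all times every nonempty present configuration of items drawn so far lies inside a single core drawn so far.

*Proof.* See Appendix B.3.

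**Step 3: the noise is large, and large cores are negligible.**

In a given round, let $s$ be the largest size of a core drawn in earlier rounds, with $s=0$ if there is none.

**Lemma 4.** With probability $1-O(1/m)$, in every simulated round with $s\le B/4$, all $\Phi\in V$ satisfy
$$\mathcal N(\Phi)\le m^{10}\sigma(\Phi),\qquad2^{-2d}\|\Phi\|_\infty\le\sigma(\Phi)\le2^d\|\Phi\|_\infty .$$

*Proof.* See Appendix B.4.

**Lemma 5.** With probability $1-O(1/m)$, in every simulated round, all $\Phi\in V$ satisfy
$$\sum_{H\text{ present core},\ |H|>s+k_0}N_H(\Phi)\le m^{-47}\mathcal N(\Phi).$$

*Proof.* See Appendix B.5.

Consider a round with $s\le B/4$ in which (5) and the conclusions of Lemmas 4 and 5 hold. These conditions are determined by $G$ and the record at the start of the round.

Suppose a phase begins with $\sigma\le\|\cdot\|$, as the first one does. Then $\mathcal N(e_l)\le m^{10}$, so the total drawing rate is at most $m^{43}$. The phase therefore aborts with probability at most $m^{-4}$. By Lemma 5, it draws a core larger than $s+k_0$ with probability at most $m^{-4}$.

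Without the abort rule, $\widehat{\mathbf Z}(e_l)$ is an unbiased estimate of the sum in (5). Its mean squared error is at most
$$\sum_H\frac{(2B+1)\psi_H(e_l)^2}{\kappa(H)}\le(2B+1)m^{-32}\mathcal N(e_l)\le m^{-21}.$$
Markov's inequality, Lemma 7 and (5) now give
$$|\widehat{\mathbf Z}(\Phi)-\mathbf Z(\Phi)|\le2m^{-5}\|\Phi\|\qquad\text{for all }\Phi\in V,$$
except with probability $m^{-4}$. The updated norm then lies between $\sigma$ and $\sigma+\frac12\|\cdot\|$. After $3d$ phases it is at most $3\sigma$, so the last phase yields
$$|\widehat{\mathbf Z}(\Phi)-\mathbf Z(\Phi)|\le m^{-4}\sigma(\Phi)\qquad\text{for all }\Phi\in V.\tag{6}$$

By induction over rounds, the following holds with probability $1-O(1/m)$. The simulation never aborts, (6) holds in every round, and every drawn core has size at most $Rk_0<B/4$.

**Step 4: coupling with the exact oracle.**

In the true experiment the answers are given by (2). Run lines 1, 2 and 4 of Algorithm 1 alongside it. They use $G$ and the queries, and make no other use of $\xi$. Given $G$ and the past, the new true answers therefore come from a Gaussian linear form with mean $Z$ and standard deviation $\eta\sigma$, conditioned on the earlier answers.

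Let $\Xi$ be the length of the projection of $\xi$ onto the span of the vectors $(Z_u(\Phi))_u$ for the earlier queries $\Phi$. Orthogonalizing these vectors in order produces independent standard Gaussian coordinates, so $\mathbb E\,\Xi^2\le m$.

When (6) holds, Lemma 9 bounds the total variation distance between the true and simulated conditional laws by $Cm^{-2}(\sqrt m+\Xi)$. Couple the experiments round by round, using the same $G$ and the same draws as long as they agree. They then have the same output except with probability
$$O(1/m)+CRm^{-3/2}=O(1/m).$$

**Step 5: separating the output from the target.**

A codeword $u$ *matches* $x\in\mathbb R^d$ if the signs of $x$ on its block differ from $x_u$ in at most $n/20$ places. Let $\mathcal A$ be the set of points matched by every member of some present configuration of at least $B/4$ codewords.

**Lemma 6.** For $\gamma\in[0,1/2]$, we have $\mathbb E\,\mu^\gamma(\mathcal A)\ge1-O(1/m)$.

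*Proof.* See Appendix B.6.

In each block, at most $2^{0.29n}$ words match the simulated output. The codewords carrying a given word have total presence probability at most $2^{-n/2}$. By Lemma 3(a), an unknown present codeword matches the output with probability at most $B2^{-0.21n}$.

By Lemma 3(b) and Step 3, with probability $1-O(1/m)$ every present configuration of known items has fewer than $B/4$ members. Hence the simulated output lies in $\mathcal A$ with probability $O(1/m)$. By Step 4, so does the true output. Therefore
$$\mathbb E\,{\rm TV}(\widehat p_\mu,\mu^\gamma)\ge\mathbb E\big[\mu^\gamma(\mathcal A)-\widehat p_\mu(\mathcal A)\big]\ge1-C/m .\qquad∎$$

## 6 Discussion and future directions

For worst-case smoothed targets on the cube, polynomially many exact evaluations cannot reduce the number of rounds below $\sqrt d$ by more than logarithmic factors. Any polynomial gain beyond this from interpolation or parallel refinement must rely on further properties of the target.

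Two questions remain. The first is the correct power of the logarithm. Our proof loses $\sqrt{\log m}$ through the edge density and $\log m$ through the growth of cores in each round. The second concerns description length. Our targets are mixtures of exponentially many components, and it would be useful to know whether the same obstruction holds for scores computed by small networks.

## A Auxiliary Lemmas

**Lemma 7 (Auerbach).** A finite-dimensional normed space has a basis of unit vectors $e_l$ with $|\alpha_l|\le\|\sum_k\alpha_ke_k\|$ for all coefficients. Consequently, every seminorm $Q$ satisfies $Q\le(\sum_lQ(e_l))\|\cdot\|$.

This is classical. We apply it to a seminorm by factoring out its kernel.

**Lemma 8.** Let $m\le2^d$. The sums of at most $m$ product functions with supremum norm one have a $2^{-3d}$-net in that norm of size at most $\exp(Cmd^2)$.

*Proof.* Write $\Phi(y)=\sum_{r\le m}\prod_l(\alpha_{rl}+\alpha'_{rl}y_l)$. Consider the polynomials $\Phi(y)-t$ in the $2md$ coefficients, for $y\in\{\pm1\}^d$ and $t\in2^{-3d}\mathbb Z\cap[-1,1]$. For $s\ge k\ge2$, any $s$ real polynomials of degree at most $d$ in $k$ variables have at most $(50ds/k)^k$ sign patterns [18, Theorem 6.2.1]. Keep one function for each pattern that occurs. ∎

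**Lemma 9.** Let $|a|\le\epsilon\le1/10$, and let $E$ be symmetric with operator norm at most $\epsilon$. Condition $\mathcal N(0,I_k)$ and $\mathcal N(a,I_k+E)$ on their first several coordinates being $z$. The resulting laws are within total variation distance $C\epsilon(\sqrt k+|z|)$.

*Proof.* The second conditional mean is $a_2+E_{21}(I+E_{11})^{-1}(z-a_1)$, which has norm at most $C\epsilon(1+|z|)$. Its conditional covariance is within $C\epsilon$ of the identity. Apply the Gaussian relative entropy formula and Pinsker's inequality. ∎

The next two lemmas refer to a fixed state and a fixed $\Phi\in V$.

**Lemma 10.**

(a) $\sum_K\lambda_K\mathbb E_yN_j(z\cup y)\le14N_j(z)$. In particular, $\sum_{u\text{ decoy}}\pi_uw_uN_j(z\cup x_u)\le14\delta N_j(z)$.

(b) $\bar w_SN_j(z\cup x_S)\le N_j(z)\prod_{u\in S}(56B\pi_ug_u)$.

(c) Fix an interval whose endpoints have ratio at most $\rho^{-\ell}$, where $\ell\ge1$. Summing over sets $A$ of size $a$ with all levels in this interval,
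$$\sum_A\bar w_AN_j(z\cup x_A)\le\frac{(\beta\ell)^a}{a!}N_j(z).$$

(d) $0.9N_j(z)\le N_{j+1}(z)\le1.2N_j(z)$.

(e) Let $|S|=k$ and $t\ge0$. Summing over sets $A$ whose members satisfy $\theta\rho^{j+t+k+|A|}\le g_u<\theta\rho^j$,
$$\sum_A\bar w_{S\cup A}N_{j+k+|A|}(z\cup x_{S\cup A})\le2e^tN_j(z)\prod_{u\in S}(m\pi_ug_u).$$
If $k=0$, the nonempty sets $A$ contribute at most $6\beta e^tN_j(z)$.

*Proof.* See Appendix C.1.

**Lemma 11.** Let $H$ be a configuration and $q=2m^{52}$. Let $(a_S)$ be real numbers indexed by the $|H|$-light sets outside its support, and put $\widehat a_S=\sum_{S'\supseteq S}a_{S'}$. Suppose that
$$|\widehat a_S|\le D\prod_{u\in S}(m\pi_ug_u)\qquad\text{for all }S\ne\emptyset .$$
Let $Y=\sum_Sa_SF_H(S)$, and let $Y_u$ be the part with $u\in S$. Then
$$\Big\|\Big((Y-\widehat a_\emptyset)^2+\sum_uY_u^2\Big)^{1/2}\Big\|_{L^q}\le m^{-20}D .$$

*Proof.* See Appendix C.2.

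For a decoy $P$, let $\phi_P(\Phi)$ be the value of $Z_P(\Phi)/w_P$ with $I_P$ set to one. For a color $\chi$, define
$$f_\chi(\Phi)=\sum_K\lambda_K\,\mathbb E_y\,\mathbb E_P|\phi_P(\Phi)|,$$
where $P$ is any decoy of color $\chi$, support $K$ and word $y$.

**Lemma 12.** With probability $1-O(1/m)$, we have $\sum_{\omega\text{ present}}W(\omega)\le2^n$ and
$$\max_u|Z_u(\Phi)|\ge m^{-9}f_\chi(\Phi)$$
simultaneously for all colors $\chi$ and all sums $\Phi$ of at most $m$ product functions.

*Proof.* See Appendix C.3.

## B Proofs of lemmas in Section 5

### B.1 Proof of Lemma 1

For (a), choose a subset $A$ that maximizes $\Gamma_j$ and has the largest size among maximizers. It is $j$-heavy, and its complement is $(j+|A|)$-light by (4). Conversely, given any such splitting and any subset $X$,
$$\Gamma_j(X)=\Gamma_j(X\cap A)\,\Gamma_{j+|X\cap A|}(X\setminus A)\le\Gamma_j(A)\,\Gamma_{j+|A|}(X\setminus A)\le\Gamma_j(A).$$
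The last inequality is strict unless $X\subseteq A$. Thus $A$ is a maximizer containing all others, which proves uniqueness.

The same factorization, with $S$ in place of $A$, proves (b). Part (c) follows from the second description of heaviness, monotonicity in $j$, and the definitions applied to singletons. ∎

### B.2 Proof of Lemma 2

Fix $H$, and put $j=|H|$, $z=x_H$ and $q=2m^{52}$.

**(R1).** Take $a_S=\bar w_S\langle\Phi,\nu_{H\cup S}\rangle$. Fix a $j$-light set $S$ of size $k$. By Lemma 1(a), each superset of $S$ is uniquely $S\cup A\cup S'$, with $A$ being $(j+k)$-heavy and $S'$ being $(j+k+|A|)$-light. By Lemma 1(b), it is $j$-light exactly when $S\cup A$ is. Summing over $S'$ first gives
$$\widehat a_S=\sum_A\bar w_{S\cup A}\,U_{j+k+|A|}(z\cup x_{S\cup A}),$$
where $A$ is $(j+k)$-heavy and $S\cup A$ is $j$-light.

By Lemmas 1(c) and 10(e), Lemma 11 applies with $D=2N_j(z)$. By Jensen's inequality, its $L^q$ bound also covers the averages under $\mathbb E_P$. Apply Markov's inequality to each vector of an Auerbach basis for the seminorm $N_j(z)$, on whose kernel all $\widehat a_S$ vanish. This gives (R1), since $2e\,m^{-20}\cdot m\le m^{-17}$. Each application fails with probability at most $e^{-q}$.

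**(R2).** Take $a_A=\bar w_AN_{j+|A|}(z\cup x_A)$ for the sets in (R2), and zero otherwise. Lemmas 1(c) and 10(e) give $\widehat a_\emptyset\le6\beta e^tN_j(z)$, and Lemma 11 applies with $D=2e^tN_j(z)$.

Apply Markov's inequality on a $\frac12$-net of the unit ball of $N_j(z)$, of size at most $5^m$. The sum in (R2) is a seminorm that vanishes on the kernel of $N_j(z)$. Its supremum over the ball is therefore at most twice its maximum on the net, which is at most $13\beta e^t$.

**(R3).** Let $X$ be the count. Expand $\mathbb EX^q$ over tuples $A_1,\dots,A_q$. Split $A_i$ into the part $O_i$ that occurred in earlier sets and the new part $S_i$. Consider the presence variables of $S_i$ and the edges from $S_i$ to $H\cup A_i$. They have not been used before, and they all equal one with probability
$$\rho^{(j+|O_i|)|S_i|+\binom{|S_i|}2}\prod_{u\in S_i}\pi_u\le\prod_{u\in S_i}\frac{\pi_ug_u}\theta ,$$
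because $A_i$ is $j$-heavy. Each old member can be chosen in at most $qB$ ways. Hence $\|X\|_{L^q}\le(qB+m^2/\theta)^a$, and $X\le m^{153a}$ except with probability $e^{-q}$.

Altogether we have used at most $\exp(m^2)$ events, each failing with probability at most $e^{-q}$. ∎

### B.3 Proof of Lemma 3

Given the seed, the drawing rates depend only on earlier draws. The likelihood of a record as a function of $G$ is therefore proportional to
$$\prod_{\text{draws}}\mathbf 1\{H\text{ present}\}\cdot\exp\Big(-\int\sum_{H\text{ present core}}\kappa_t(H)\,dt\Big),$$
where cores and rates are those in force at time $t$. The first factor sets the exposed variables to one. The second is nonincreasing in every variable. Reweighting a product law by a nonincreasing function cannot increase the probability of the all-ones outcome. This proves (a) when all variables outside $\mathcal S$ are conditioned on, and averaging gives the general case.

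For (b), fix the seed. The state is then determined by the list of drawn cores and their phases. There are at most $\exp(m^{51})$ such lists, so Lemma 2 gives regularity for all of them simultaneously.

After each draw, (a) shows that the probability of an unexposed edge equal to one between two drawn items is at most $m^{100}\rho$. A union bound over the $m^{49}$ draws excludes such edges at all times, except with probability $m^{-11}$.

Now take a nonempty present configuration of drawn items. Consider the first draw by which all its members have appeared, and let $u$ be a member that is new at this draw. Every edge from $u$ to another member is exposed at that moment. Only the core just drawn contains $u$, so it contains the whole configuration. ∎

### B.4 Proof of Lemma 4

Call a configuration *plain* if it contains no unknown decoy. Let $\mathcal M_t$ be the sum of $N_H$ over present plain $t$-cores. Let $\mathcal D$ be the same sum over present $1$-cores that are not plain. Then $\mathcal N\le\mathcal M_0+\mathcal D$. Taking $H=\emptyset$ and $K=[B]$ shows that
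$$\mathcal M_0(\Phi)\ge(B+1)^{-2}2^{-d}\|\Phi\|_\infty .\tag{7}$$

**Shifting the threshold.** By Lemma 1, a plain $t$-core splits into a plain core $H$ and a set that is $|H|$-light and $(|H|+t)$-heavy. Thus (R2) gives
$$\mathcal M_t\le(1+13\beta e^t)\mathcal M_0\le e^t\mathcal M_0\qquad(1\le t\le B+1).\tag{8}$$
In particular, $\mathcal M_1-\mathcal M_0\le0.01\mathcal M_0$.

**Unknown decoys.** Condition on the record and on all variables that involve no unknown decoy. These determine every $\mathcal M_t$. Removing $t$ unknown decoys from a $1$-core leaves a $(t+1)$-core. When (8) holds, Lemmas 3(a), 10(a) and 10(d) give
$$\mathbb E\,\mathcal D\le\sum_{t=1}^B(28\delta)^t\mathcal M_{t+1}\le C\delta\mathcal M_0 .$$
Use an Auerbach basis for $\mathcal M_0$ and Markov's inequality. We obtain $\mathcal D\le0.01\mathcal M_0$ on all of $V$, except with probability $Cm\delta=Cm^{-2}$ in this round.

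**Isolating one core.** Fix a decoy $P$ of color $\chi$ and word $y$. Write $H\sim P$ if $E_{uP}=1$ for all $u\in H$. Then
$$\phi_P=\sum_H\mathbf 1\{H\sim P\}\,\rho^{-|H|}W(H)\,Y_{H\cup\{P\}},$$
summed over present $1$-cores $H$ to which $P$ can be added. Under $\mathbb E_P$, the indicator and $Y_{H\cup\{P\}}$ are independent.

We simplify this sum twice. First replace $Y_{H\cup\{P\}}$ by $U_{|H|+1}(x_H\cup y)$. By (R1) and Lemma 10(a,d), this changes $f_\chi$ by at most $17m^{-17}(\mathcal M_1+\mathcal D)$. Then discard every $H$ that is not a plain core. This changes $f_\chi$ by at most $1.2(\mathcal M_1-\mathcal M_0+\mathcal D)$. The two changes total at most $0.03\mathcal M_0$.

Let $\mathcal H$ be the family of present plain cores that do not use the color $\chi$. Let $H^*$ be the unique largest member of $\mathcal H$ with $H^*\sim P$, if there is one. For any real numbers $b_H$,
$$\Big|\sum_{H\in\mathcal H}\mathbf 1\{H\sim P\}\,b_H\Big|\ge\sum_{H\in\mathcal H}|b_H|\big(2\cdot\mathbf 1\{H=H^*\}-\mathbf 1\{H\sim P\}\big).\tag{9}$$

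Condition on $H\sim P$. A competitor $H'\ne H$ with $|H'|\ge|H|$ has $a=|H'\setminus H|\ge1$, and $H'\sim P$ has probability $\rho^a$. To specify $H'$, choose the at most $a$ members of $H$ that it omits, then its new known members, then its new free members. By Lemma 1(c), the last set is heavy relative to the rest of $H'$, so (R3) applies. Hence
$$\mathbb P(H^*\ne H\mid H\sim P)\le\sum_{a\ge1}\big[(2B+1)(m^{50}+m^{153})\rho\big]^a\le0.1 .$$

Take expectations in (9), sum over $K$ and $y$, and use Lemma 10(d). This gives
$$f_\chi\ge0.8\cdot0.9\sum_{H\in\mathcal H}N_H-0.03\mathcal M_0 .$$
By Lemma 3(b), a present plain core uses at most $s\le B/4$ colors. Averaging over $\chi$ therefore yields $\max_\chi f_\chi\ge\mathcal M_0/2$.

Lemma 12 now gives $\sigma\ge m^{-9}\mathcal M_0/2\ge m^{-10}\mathcal N$. The lower bound in terms of $\|\Phi\|_\infty$ follows from (7). The upper bound follows from $\sigma\le\sum_u|Z_u|\le2B2^n\|\Phi\|_\infty$. A union bound over the $R\le\sqrt m$ rounds finishes the proof. ∎

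### B.5 Proof of Lemma 5

Condition on the record at the start of a round. Let $\mathcal T$ consist of $\emptyset$ and all subsets of previously drawn cores. Each $T\in\mathcal T$ is a present core, so the norm $\mathcal N_{\mathcal T}=\sum_{T\in\mathcal T}N_T$ is at most $\mathcal N$. Put $\Delta(T)=s-|T|$. At most $m^{50}(2B)^\Delta$ members of $\mathcal T$ have a given value of $\Delta$.

**An upper bound on levels.** By Lemma 3(a), the expected number of present free codewords adjacent to all of $T$ with $g_u\ge\rho^{|T|-\Delta-1}$ is at most
$$\rho^{\Delta+1}\sum_u\pi_ug_u\le m^2\rho^{\Delta+1}.$$
Summing over $T$ gives at most $2m^{52}\rho$. Outside an event of that probability, every present free codeword adjacent to all of some $T\in\mathcal T$ satisfies
$$g_u<\rho^{|T|-\Delta(T)-1}.\tag{10}$$

**The mass of large cores.** Let $\mathcal L$ be the sum of $N_H$ over present cores with $|H|>s+k_0$ such that $T=H\cap\mathcal K$ lies in $\mathcal T$ and all free members satisfy (10). On the events of (10) and Lemma 3(b), this is the whole sum in the lemma.

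Such a core has $k>\Delta(T)+k_0$ unknown members, say $t$ decoys and $a=k-t$ codewords. By Lemma 1(c), these codewords have $g_u\ge\theta\rho^{|T|+k}$. Together with (10), this confines their levels to an interval of ratio at most $\rho^{-2k}$.

By Lemma 3(a), $W(H)$ times the conditional probability that $H$ is present is at most $W(T)\bar w_{H\setminus T}$. Lemma 10(a,c,d) and $k^a/a!\le e^k$ now give
$$\mathbb E\,\mathcal L\le\mathcal N_{\mathcal T}\sum_{k>k_0}2^k\sum_{t+a=k}(14\delta)^t\frac{(2\beta k)^a}{a!}\le\mathcal N_{\mathcal T}\sum_{k>k_0}\big[2e(14\delta+2\beta)\big]^k\le4^{-k_0}\mathcal N_{\mathcal T}.$$

We have $4^{-k_0}\le m^{-50}$, and the record determines an Auerbach basis for $\mathcal N_{\mathcal T}$. Markov's inequality therefore gives $\mathcal L\le m^{-47}\mathcal N_{\mathcal T}$ on all of $V$, except with probability $m^{-2}$. Sum the failure probabilities over the rounds. ∎

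### B.6 Proof of Lemma 6

Let $Z'$ be the total weight of present configurations consisting only of codewords. Then $\mathbb EZ'=2^B$. In the second moment, a codeword shared by the two configurations contributes at most $\pi_uw_u^2\rho^{-B}$. Consequently,
$$\mathbb E(Z')^2\le(4+2^{-n/4}\rho^{-B})^B\le4^B(1+2^{-n/5})^B .$$
Chebyshev's inequality gives $Z'\ge2^{B-1}$ with probability $1-O(1/m)$.

Present configurations with fewer than $B/4$ codewords have expected total weight at most $e^{2\delta}\sum_{k<B/4}\binom Bk\le2\cdot2^{0.82B}$. With probability $1-O(1/m)$ their weight is at most $2^{0.9B}$. They then form a fraction at most $6\cdot2^{-0.1B}$ of the mixture $\mu$.

Gaussian smoothing flips each sign independently with probability less than $0.03$. By Hoeffding's inequality, no block has more than $n/20$ flips, except with probability $O(1/m)$. A sample from any of the remaining configurations then lies in $\mathcal A$. ∎

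## C Proofs of auxiliary lemmas

### C.1 Proof of Lemma 10

**(a)** Since $\binom ki\binom Bk\le\binom Bi\binom B{k-i}$, a set $K$ of size $k$ satisfies
$$\sum_{K'\subseteq K}\lambda_{K'}\lambda_{K\setminus K'}\le\binom Bk^{-1}\sum_{i=0}^k\frac1{(i+1)^2(k-i+1)^2}\le14\lambda_K .$$
Expanding $N_j(z\cup y)$ proves (a). As $\lambda_{\{a\}}=1/(4B)$, it follows that
$$\sum_a\mathbb E_{y_a}N_j(z\cup y_a)\le56B\,N_j(z),\tag{11}$$
where $y_a$ is a uniform word on an unassigned block $a$.

**(b)** As a function of the word $x$ on block $a$, each $U_j(z\cup x\cup y)$ belongs to $V_a$. By (3) and (11), $N_j(z\cup x)\le56B\Lambda_a(x)N_j(z)$. Apply this once for each member of $S$.

**(c)** For a given block and word, the interval permits at most $3\ell\log(1/\rho)$ values of the weight. By (11), summing over one codeword multiplies $N_j(z)$ by at most
$$\frac4n\cdot3\ell\log(1/\rho)\cdot56B\le\beta\ell .$$
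Iterate over ordered tuples and divide by $a!$.

**(d)** Split each $j$-light set by Lemma 1(a) with index $j+1$. Lemma 1(b) then gives
$$U_j(z)=\sum_A\bar w_AU_{j+1+|A|}(z\cup x_A),$$
summed over sets that are $j$-light and $(j+1)$-heavy. The empty set contributes $U_{j+1}(z)$. If $|A|=a\ge1$, all its levels lie in $[\theta\rho^{j+a},\theta\rho^j)$. Hence (c) gives
$$|N_j(z)-N_{j+1}(z)|\le\sum_{a\ge1}(e\beta)^aN_{j+1+a}(z).$$
For large $j$ no nonempty set is $j$-light, so $N_j(z)$ is eventually constant. By downward induction on $j$, the right side is at most $0.1N_{j+1}(z)$. This implies (d).

**(e)** By (c), (d) and $x^a/a!\le e^x$, the sets of size $a$ contribute at most
$$2^{k+a}\frac{(\beta(t+k+a))^a}{a!}\,\bar w_SN_j(z\cup x_S)\le e^t(2e)^k(2e\beta)^a\,\bar w_SN_j(z\cup x_S).$$
Sum over $a$, apply (b), and use $112eB\le m$. ∎

### C.2 Proof of Lemma 11

Let $j=|H|$. Introduce independent uniform signs $\zeta_0$ and $(\zeta_u)$, and put
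$$F(S)=\Big(\zeta_0+\sum_{u\in S}\zeta_u\Big)F_H(S),\qquad X_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}F(S').$$
Möbius inversion gives
$$X:=\zeta_0(Y-\widehat a_\emptyset)+\sum_u\zeta_uY_u=\sum_{S\ne\emptyset}\widehat a_SX_S ,$$
and only $j$-light sets occur in the last sum. The quantity in the lemma is $(\mathbb E_\zeta X^2)^{1/2}$, so by Jensen's inequality it suffices to bound $\|X\|_{L^q}$.

Averaging $F(S)$ over $I_u$, $\zeta_u$ and the edges at $u$ gives $F(S\setminus\{u\})$. This average therefore kills $X_S$ whenever $u\in S$. It follows that $\mathbb E\prod_{i\le q}X_{S_i}=0$ unless every codeword that occurs does so at least twice.

Let $O_i=S_i\cap(S_1\cup\dots\cup S_{i-1})$. A repeated edge within $S_i$ has both endpoints in $O_i$. Expanding each $X_{S_i}$ thus gives
$$\Big|\mathbb E\prod_iX_{S_i}\Big|\le\prod_i\Big[4^{|S_i|}\rho^{-\binom{|O_i|}2}\prod_{u\in O_i}(\pi_u\rho^j)^{-1}\Big].$$
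Multiply by the assumed bounds on $\widehat a_{S_i}$ and use $\Gamma_j(O_i)\le1$. The term indexed by $(S_1,\dots,S_q)$ is then at most
$$D^q\prod_i\Big[(4m)^{|S_i|}\,\theta^{|O_i|}\prod_{u\in S_i\setminus O_i}\pi_ug_u\Big].$$

In a nonzero term, $\sum_i|O_i|\ge\frac12\sum_i|S_i|$. We may therefore replace $\prod_i\theta^{|O_i|}$ by $\prod_i\theta^{|S_i|/2}$. Now sum over the sets in order. Each old member has at most $qB$ choices, and each new member contributes $\sum_u\pi_ug_u\le m^2$. Hence
$$\|X\|_{L^q}\le D\sum_{k\ge1}\big[4m(qB+m^2)\sqrt\theta\big]^k\le m^{-20}D .\qquad∎$$

### C.3 Proof of Lemma 12

The expected total weight is at most $2^Be^{2\delta}$, so the first assertion follows from Markov's inequality.

Fix $\chi$ and condition on all variables that involve no decoy of that color. We may assume that the present configurations without that color have total weight at most $2^n$. Two decoys of one color never share a configuration. Hence the pairs $(I_P,\phi_P)$, for decoys $P$ of color $\chi$, are now independent.

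Fix $\Phi$ with $\|\Phi\|_\infty=1$ and write $f=f_\chi(\Phi)$. If $P$ has support $[B]$ and word $y$, then $\phi_P$ equals $\Phi(y)$ times a factor of at least one. Thus $f\ge(B+1)^{-2}2^{-d}$. For every $P$ we also have $|\phi_P|\le2^n\rho^{-2B}\le2^{2d}f$.

Values $|\phi_P|\le f/4$ contribute at most $f/2$ to $f$. A dyadic decomposition therefore gives some $b\in[f/4,2^{2d}f]$ with
$$\sum_K\lambda_K\,\mathbb E_y\,\mathbb P(|\phi_P|>b)\ge\frac f{10db}.$$
The expected number of present decoys of color $\chi$ and weight $2^{-i}$ with $|\phi_P|>b$ is then at least $\delta2^if/(30d^2Bb)$.

Let $q_0=2Cmd^2$, with $C$ from Lemma 8, and choose the least $i\ge1$ for which this lower bound reaches $q_0$. Then
$$2^{-i}b\ge\frac{\delta f}{60q_0d^2B}\ge2m^{-9}f .$$
In particular $2^i\le m^92^{2d}\le2^{3d}$, so this weight is available. By independence, such a decoy is present except with probability $e^{-q_0}$. It satisfies $|Z_P(\Phi)|\ge2m^{-9}f$.

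Take a union bound over the colors and the net of Lemma 8. Both $\max_u|Z_u|$ and $f_\chi$ are $2^{n+1}$-Lipschitz in the supremum norm. The net has precision $2^{-3d}$, while $m^{-9}f\ge2^{-2d}$. The bound therefore extends to every $\Phi$ in the class, with $m^{-9}$ in place of $2m^{-9}$. ∎

## References

[1] J. Ho, A. Jain and P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.

[2] Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon and B. Poole. Score-based generative modeling through stochastic differential equations. ICLR, 2021.

[3] G. Li, Y. Zhou, Y. Wei and Y. Chen. Faster diffusion models via higher-order approximation. Preprint, 2025.

[4] B. Wei and M. Huang. Higher-order diffusion sampling via Chebyshev interpolation and Gauss–Seidel iterations. arXiv:2606.10353, 2026.

[5] F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang and M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.

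[6] S. Wang and X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.

[7] Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

[8] Y. Kou and Y. Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.

[9] OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.

[10] N. Anari, R. Gao and A. Rubinstein. Parallel sampling via counting. STOC, 2024.

[11] A. Shih, S. Belkhale, S. Ermon, D. Sadigh and N. Anari. Parallel sampling of diffusion models. NeurIPS, 2023.

[12] N. Anari, C. Baronio, C. Chen, A. Haqi, F. Koehler, A. Li and T.-D. Vuong. Parallel sampling via autospeculation. Preprint, 2025.

[13] R. Karp, E. Upfal and A. Wigderson. The complexity of parallel search. Journal of Computer and System Sciences, 1988.

[14] U. Feige, D. Gamarnik, J. Neeman, M. Rácz and P. Tetali. Finding cliques using few probes. Random Structures & Algorithms, 2020.

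[15] H. Zhou and T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.

[16] M. Li, G. Miller and R. Peng. Iterative row sampling. FOCS, 2013.

[17] J. H. Kim and V. Vu. Concentration of multivariate polynomials and its applications. Combinatorica, 2000.

[18] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.
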